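\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The doubly stochastic Laplacian is bounded only on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks what a boundary detector built from the doubly stochastic Gaussian kernel sees when the data are not assumed to lie on a manifold. We work at the population level, with an arbitrary compactly supported probability measure on $\R^m$. We prove that: (a) the graph Laplacian of every smooth function stays uniformly bounded near a point of the support, as the bandwidth $h$ tends to zero, if and only if the measure is locally a positive Lipschitz density on an embedded $C^1$ manifold with no boundary and with bounded mean curvature; (b) for doubling measures, a locally uniform $O(h^2)$ bound on the boundary direction estimator alone is equivalent to this, so that the estimator misses no boundary point and no other singularity; and (c) the exponent $2$ cannot be lowered.

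\smallskip
\noindent\textbf{Keywords.} Manifold hypothesis, doubly stochastic kernel, boundary detection, graph Laplacian, regularity of measures.
\end{abstract}

\maketitle

\section{Introduction}

We study which points of a data distribution a kernel-based boundary detector can see. Such detectors are analyzed under the manifold hypothesis and then applied to data, such as images, for which that hypothesis is unverified. To interpret their output one needs the converse implication: where the detector is silent, must the data form a manifold?

The forward implication is well understood. In the interior of a smooth manifold, graph Laplacians converge to a weighted Laplacian~\cite{BN,CL}. At boundaries, edges and intersections they blow up~\cite{BQWZ}. Berry and Sauer~\cite{BS} and Calder, Park and Slep\v{c}ev~\cite{CPS} locate the boundary through the displacement of a local mean, called the boundary direction estimator (BDE). Recent work treats high-dimensional point clouds~\cite{HGAB} and Gaussian smoothing near corners~\cite{BD}. For the doubly stochastic normalization, which is robust to heteroskedastic noise, the forward theory is developed in~\cite{MC,LC,ChL}. Kohli, He, Holtz, Cloninger and Mishne~\cite{K} introduced a doubly stochastic BDE, and their paper is our starting point. In all of these works the geometric model is assumed from the outset.

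The closest converse results that we know belong to geometric measure theory. Mattila and Preiss~\cite{MP} studied measures whose local means have no displacement. For a prescribed dimension and positive finite upper density, square summability of the displacement characterizes rectifiability~\cite{MV,JNT,V}. Rectifiability is an almost everywhere property, so it allows boundaries and junctions. Allard's theorem~\cite{A} gives smoothness on an open dense set, for a varifold of prescribed dimension with bounded mean curvature and density bounded below. The theorems of~\cite{DKT,PTT} give smoothness outside a singular set when the masses of balls obey a prescribed power law with H\"older error. We prescribe neither a dimension nor a density, and our conclusion has no exceptional set.

First, let $\mu$ be any compactly supported probability measure, $W_h$ its doubly stochastic Gaussian kernel, and
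\begin{equation}\label{eq:L}
\cL_hg(x)=\frac{4}{h^2}\int W_h(x,y)\,(g(y)-g(x))\,d\mu(y).
\end{equation}
Theorem~\ref{thm:main} states that $\cL_hg$ is bounded on the support near $x_0$, uniformly in $h$, for every smooth $g$, if and only if near $x_0$ the measure is a positive Lipschitz density on an embedded $C^1$ manifold with no boundary and with bounded mean curvature. The manifold hypothesis is therefore necessary for uniform consistency of this Laplacian.

Second, for doubling measures it suffices to look at the BDE
\begin{equation}\label{eq:nu}
\nu_h(x)=\int W_h(x,y)\,(y-x)\,d\mu(y).
\end{equation}
The points near which $\nu_h/h^2$ is unbounded are exactly the singular points (Corollary~\ref{cor:boundary}). At every other point the kernel recovers the dimension, the tangent space and the density (Corollary~\ref{cor:density}).

Finally, the rate $h^2$ is critical. For each $\epsilon>0$ there is a doubling measure with a boundary point near which $\nu_h=O(h^{2-\epsilon})$ (Theorem~\ref{thm:example}). In the example a segment is continued by atoms whose spacing grows slowly. Since a lattice has zero displacement at every bandwidth, no blow-up limit distinguishes this from a permitted configuration. Excluding it at rate $h^2$, in every dimension, is the main difficulty of the proof.

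Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the characterization and its three main steps. Section~\ref{sec:est} draws the consequences for boundary and density estimation, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Setup and Preliminaries}\label{sec:setup}

Let $\mu$ be a Borel probability measure on $\R^m$ with compact support $X$. Balls are open, $\cH^d$ is Hausdorff measure, and $P_V$ is the orthogonal projection onto a subspace $V$. For a Radon measure $\lambda$ and $h>0$ put
\[
k_h(x,y)=e^{-|x-y|^2/h^2},\qquad K_h\lambda(x)=\int k_h(x,y)\,d\lambda(y).
\]
A \emph{scaling function} of $\lambda$ is a positive continuous function $\rho_h$ on its support with $\rho_hK_h(\rho_h\lambda)=1$. This formula extends $\rho_h$ to $\R^m$. The measure $\mu$ has exactly one scaling function for each $h$~\cite{KS,MC}. Set
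\[
W_h(x,y)=\rho_h(x)k_h(x,y)\rho_h(y),\qquad f_h=-\log\rho_h,
\]
define $\cL_h$ and $\nu_h$ by \eqref{eq:L} and \eqref{eq:nu}, and let
\[
\Sigma_h(x)=\frac{2}{h^2}\int W_h(x,y)\,(y-x)(y-x)^T\,d\mu(y).
\]
Up to normalization, $\nu_h$ is the population form of the BDE of~\cite{K} without its projection onto principal components. We use the same symbols for other measures when no confusion can arise. The function $f_h$ is real analytic, $f_h+|\cdot|^2/h^2$ is convex, and differentiation gives
\begin{equation}\label{eq:ident}
\nu_h=\tfrac12h^2\nabla f_h,\qquad \Sigma_h=I+D\nu_h+2h^{-2}\nu_h\nu_h^T .
\end{equation}
Because $W_h$ is symmetric, every bounded Borel vector field $\Phi$ satisfies
\begin{equation}\label{eq:flux}
\iint(\Phi(y)-\Phi(x))\cdot(y-x)\,W_h(x,y)\,d\mu(x)\,d\mu(y)=-2\int\Phi\cdot\nu_h\,d\mu .
\end{equation}

For an open set $U$ and a constant $\Lambda$ we consider two conditions.
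\begin{enumerate}
\item[(A1)] \emph{Doubling:} $\mu(B(x,2r))\le\Lambda\mu(B(x,r))$ for all $x\in X\cap U$ and $r>0$.
\item[(A2)] \emph{Silence of the BDE:} $|\nu_h(x)|\le\Lambda h^2$ for all $x\in X\cap U$ and $0<h\le1$.
\end{enumerate}
A measure is called doubling if (A1) holds on its whole support. The letters $c,C$ denote positive constants that do not depend on points or scales, and $a\asymp b$ means $ca\le b\le Ca$. We need three lemmas.

\begin{lemma}\label{lem:bounds}
Let $\rho_h$ be a scaling function of $\lambda$, and let $x$ be a point of its support with $\lambda(B(x,2r))\le\Lambda\lambda(B(x,r))$ for all $r$. With constants depending only on $m$, $\Lambda$ and the displayed indices:
\begin{enumerate}
\item[(i)] $\rho_h(x)^{-2}\asymp K_h\lambda(x)\asymp\lambda(B(x,h))$;
\item[(ii)] the probability measures $W_h(x,\cdot)\lambda$ and $k_h(x,\cdot)\lambda/K_h\lambda(x)$ give mass at most $Ce^{-R^2/2}$ to the complement of $B(x,Rh)$;
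\item[(iii)] $|D^nf_h|\le C_{n,R}\,h^{-n}$ on $B(x,Rh)$ for $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $\lambda$ be doubling with support $Y$. Let $\rho,a$ be positive continuous functions on $Y$ with $\rho^{-2}\asymp\lambda(B(\cdot,h))$ and $a\asymp1$, and let $W$ be the operator on $(Y,\lambda)$ with kernel $\rho(x)k_h(x,y)\rho(y)$. Then $a+W$ is invertible on $C_b(Y)$, and
\[
|(a+W)^{-1}g(z)|\le C\sup_{y\in Y}e^{-c|y-z|/h}|g(y)| .
\]
Moreover, $\lambda$ has at most one scaling function at each bandwidth. If it has one at every bandwidth, then $h\mapsto\rho_h(y)$ is real analytic for each $y\in Y$.
\end{lemma}

\begin{lemma}\label{lem:sampling}
For each $N$ there is $c_N\in(0,1)$ with the following property. Let $F\subset\R^l$, $l\le m$, and suppose that $\dist(\cdot,F)\le a\le c_Nt$ on $B(z_0,2t)$. Then every $u\in C^N$ satisfies
\[
\sup_{B(z_0,t)}|u|\le 2\sup_{F\cap B(z_0,2t)}|u|+C_N\,a^N\sup_{B(z_0,2t)}|D^Nu| .
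\]
\end{lemma}

\section{Characterizing manifolds by doubly stochastic scaling}\label{sec:main}

Call $x_0\in X$ \emph{regular} if it has an open neighborhood $U$ such that:
\begin{itemize}
\item $X\cap U$ is an embedded $C^1$ submanifold without boundary, of some dimension $d\in\{0,\dots,m\}$;
\item $\mu=q\,\cH^d$ on $X\cap U$, with $q$ positive and Lipschitz;
\item there is a bounded vector field $\mathbf H$, the weak mean curvature, with $\int_X\dv_X\Phi\,d\cH^d=-\int_X\Phi\cdot\mathbf H\,d\cH^d$ for all $\Phi\in C_c^\infty(U;\R^m)$.
\end{itemize}
For $d=0$ this says that $x_0$ is an isolated atom. Points that are not regular are \emph{singular}. By Allard's theorem~\cite{A}, a $C^1$ submanifold with bounded weak mean curvature is $C^{1,\gamma}$ for all $\gamma<1$.

\begin{theorem}\label{thm:main}
Let $\mu$ be any compactly supported probability measure on $\R^m$, and let $x_0\in X$. The following are equivalent.

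\noindent\textup{(I)} There is a neighborhood $U$ of $x_0$ such that $\sup_{0<h\le1}\sup_{X\cap U}|\cL_hg|<\infty$ for every $g\in C^\infty(\R^m)$.

\noindent\textup{(II)} Conditions \textup{(A1)} and \textup{(A2)} hold for some neighborhood $U$ of $x_0$ and some $\Lambda$.

\noindent\textup{(III)} The point $x_0$ is regular.

\noindent In \textup{(I)} it suffices to test the $m$ coordinate functions and $|x|^2$.
\end{theorem}

Compactness of $X$ gives the global form.

\begin{corollary}
We have $\sup_{0<h\le1}\sup_X|\cL_hg|<\infty$ for every smooth $g$ if and only if $X$ is a finite disjoint union of closed embedded $C^1$ manifolds with bounded mean curvature, possibly of different dimensions, and $\mu$ has a positive Lipschitz density on each of them.
\end{corollary}

The hard implication is (II)$\Rightarrow$(III). For the rest of this section assume (A1) and (A2), and let $X'$ be the intersection of $X$ with a closed ball about $x_0$ that lies in $U$. Define
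\[
\mu_{x,r}(S)=\mu(x+rS)/K_r\mu(x),
\]
and let $\cT$ be the set of vague limits of $\mu_{x_j,r_j}$ with $x_j\in X'$ and $r_j\to0$. The \emph{rank} of $\lambda\in\cT$ is the dimension of the linear span of its support. A measure is \emph{flat of dimension $l$} if it equals $\pi^{-l/2}\cH^l|_V$ for an $l$-dimensional subspace $V$.

The first step says that dimension can only be lost when one zooms in.

\begin{proposition}\label{prop:rank}
Let $x_j\in X'$, $r_j'\to0$ and $r_j'/r_j\to\infty$. If $\mu_{x_j,r_j}\to\lambda$ and $\mu_{x_j,r_j'}\to\lambda'$, then $\rk\lambda\le\rk\lambda'$, with equality only if $\lambda'$ is flat.
\end{proposition}

The second step turns the gradient bound (A2) into a bound on increments, although $X$ may contain no curves.

\begin{proposition}\label{prop:lip}
Let $0<\epsilon\le1/5$. For small $h$, all $x\in X'$ and all $y\in X$ with $|y-x|\le h^{1+\epsilon}$,
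\[
|f_h(y)-f_h(x)|\le C_\epsilon\,(|y-x|+h^2).
\]
\end{proposition}

The third step shows that no dimension is lost near $x_0$.

\begin{proposition}\label{prop:graph}
Near $x_0$ the set $X$ is the graph of a $C^{1,1/3}$ function on a $d$-dimensional ball, for some $d\ge0$. At each $x\in X$ near $x_0$, as $r\to0$, the measure $\mu_{x,r}$ tends to the flat measure on $T_xX$, and $r^{-d}K_r\mu(x)$ tends to a positive finite limit.
\end{proposition}

To prove it, we use Proposition~\ref{prop:lip} to cut out the part of $X$ that still looks $d$-dimensional at bandwidth $h$. We test \eqref{eq:flux} on that part with an optimal transport map, as in the transport proof of the isoperimetric inequality and in Serre's inequality for divergence-free positive tensors~\cite{S}. A De Giorgi iteration~\cite{DG} then shows that this part cannot shrink to measure zero as $h\to0$, and a constancy argument shows that it has no holes.

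\section{Boundary and sampling density without a manifold hypothesis}\label{sec:est}

\subsection{Boundary detection}
Define the detected set
\[
\mathcal B=\Big\{x\in X:\ \limsup_{h\to0,\ X\ni y\to x}h^{-2}|\nu_h(y)|=\infty\Big\}.
\]

\begin{corollary}\label{cor:boundary}
If $\mu$ is doubling, then $\mathcal B$ is exactly the set of singular points. For arbitrary compactly supported $\mu$, the same holds with $h^{-2}|\nu_h|+\tr\Sigma_h$ in place of $h^{-2}|\nu_h|$.
\end{corollary}

For a positive Lipschitz density on a compact $C^2$ manifold $\mathcal M$ with boundary, this gives $\mathcal B=\partial\mathcal M$. The corollary also covers junctions, cone points, cusps, changes of dimension and fractal parts. It needs no list of possible singularities, no tangent spaces and no value of $d$.

\subsection{Density estimation}
Off the singular set, the usual limits hold automatically.

\begin{corollary}\label{cor:density}
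Uniformly on $X$ in a neighborhood of a regular point, as $h\to0$,
\[
\Sigma_h(x)\to P_{T_xX},\qquad \tr\Sigma_h(x)\to d,\qquad (\pi h^2)^{d/2}\rho_h(x)^2q(x)=1+O(h).
\]
For smooth $g$, $\cL_hg\to\Delta_Xg+\nabla_X\log q\cdot\nabla_Xg$ weak-$*$ in $L^\infty(\mu)$ on that neighborhood.
\end{corollary}

Thus boundedness of $\cL_h$ on $m+1$ functions already forces its weak convergence to a weighted Laplace--Beltrami operator.

\section{An example}\label{sec:example}

For $0<a<1/10$ let $G(t)=t^{-a}$, and let $\mu$ be the probability measure on $\R$ proportional to
\begin{equation}\label{eq:example}
\cH^1|_{[-1,0]}+\sum_{n\ge1}|G'(n)|\,\delta_{G(n)} .
\end{equation}
The origin is an endpoint of the one-dimensional part of $X$, and it is singular.

\begin{theorem}\label{thm:example}
This measure is doubling, and $|\nu_h|\le Ch^{2-6a}$ on $X\cap[-\frac12,\frac12]$ for $0<h\le1$. Hence the exponent $2$ in \textup{(A2)} cannot be replaced by a smaller one in Theorem~\ref{thm:main}, even if one only asks for a topological manifold.
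\end{theorem}

\section{Conclusion}\label{sec:conc}

The doubly stochastic Laplacian of a compactly supported distribution is locally bounded exactly at its regular points. For doubling distributions the BDE alone decides this, and its rate $h^2$ is sharp among powers of $h$.

Our results concern the population kernel, and we give no finite-sample rates. Two questions remain open. One is whether (A2) implies (A1) on a smaller neighborhood. The other is whether the theorem holds for the row-normalized kernel. Our proof does not cover that case, because it uses the fact that \eqref{eq:flux} holds with the same measure $\mu$ at every bandwidth.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Put $w=\rho_h\lambda$ and $M=\lambda(B(x,h))$. If $Q$ has diameter at most $h$, then $\lambda(Q)=\int_QK_hw\,dw\ge e^{-1}w(Q)^2$. Splitting $B(x,Rh)$ into $CR^m$ such sets and using doubling gives
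\begin{equation}\label{eq:w}
w(B(x,Rh))\le CR^CM^{1/2}\qquad(R\ge1).
\end{equation}
Hence $K_hw\le CM^{1/2}$ on $B(x,h)$. It follows that $w(B(x,h))\ge cM^{1/2}$, and so $K_hw\ge c_RM^{1/2}$ on $B(x,Rh)$. Summation over dyadic annuli now gives (i) and (ii). It also gives $|D^nK_hw|\le C_{n,R}h^{-n}M^{1/2}$ on $B(x,Rh)$, which implies (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We use the conjugation argument of Combes and Thomas~\cite{CT}. Rescale so that $h=1$. By doubling, $W(x,y)\le Ce^{-|x-y|^2/2}/\lambda(B(x,1))$. Schur's test shows that $W$ is bounded on $L^2(\lambda)$. The Gaussian kernel is positive definite, so $a+W\ge c$.

For $\tau\le1$, conjugation by $e^{-\tau|\cdot-z|}$ changes the kernel by at most $\tau|x-y|e^{|x-y|}W(x,y)$, and so changes the operator by at most $C\tau$ in norm. Fix $\tau$ small. Then $a+W$ is invertible on $L^2(e^{-2\tau|\cdot-z|}\lambda)$, uniformly in $z\in Y$. These spaces coincide as sets and contain $C_b(Y)$. For $u=(a+W)^{-1}g$, Cauchy--Schwarz and doubling give
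\[
|Wu(z)|^2\le\frac{C}{\lambda(B(z,1))}\int e^{-2\tau|y-z|}|u|^2\,d\lambda\le C\sup_ye^{-\tau|y-z|}|g(y)|^2 .
\]
Since $u=(g-Wu)/a$, the first assertion follows.

Two scaling functions $\rho$ and $\rho(1+u)$ are comparable by Lemma~\ref{lem:bounds}, and they satisfy $u/(1+u)+Wu=0$. Thus $u=0$. Finally, let $W^\zeta$ have kernel $W(x,y)e^{-\zeta|x-y|^2}$. This is an analytic family of operators on $C_b(Y)$ for $|\zeta|<1/4$. The equation $(1+u)W^\zeta(1+u)=1$ has $u$-derivative $I+W$ at $(\zeta,u)=(0,0)$, so it has an analytic solution $u(\zeta)$. For small real $\zeta$, $\rho(1+u(\zeta))$ is the scaling function at bandwidth $(1+\zeta)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
We may assume $a>0$. For $z\in B(z_0,t)$ let $B=B(z,a/c_N)$, and let $p$ be the Taylor polynomial of $u$ at $z$ of degree $N-1$. Every point of $B$ is within $4a$ of $F\cap B$. Equivalence of norms on polynomials gives $\sup_B|Dp|\le C_N(c_N/a)\sup_B|p|$. For small $c_N$ it follows that $\sup_B|p|\le2\sup_{F\cap B}|p|$. Add the Taylor remainder.
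\end{proof}

\subsection{Blow-up limits}
Until the end of Section~\ref{ssec:graph} we assume (A1) and (A2).

\begin{lemma}\label{lem:compact}
Let $\lambda_j=\mu_{x_j,r_j}$ with $x_j\in X'$ and $r_j\to0$, or let $\lambda_j\in\cT$. A subsequence converges to some $\lambda\in\cT$. Along it, the supports converge locally, $(\lambda_j)_{0,t}\to\lambda_{0,t}$ locally uniformly in $t>0$, and for each $h$ the functions $f_h$ converge locally uniformly with all derivatives. Each $\lambda\in\cT$ is doubling and has $0$ in its support. It has a unique scaling function at every bandwidth, and its fields $\nu_h$ vanish on its support.
\end{lemma}

\begin{proof}
Consider first $\lambda_j=\mu_{x_j,r_j}$. By (A1), $\lambda_j(B(0,R))\le CR^C$ for $R\ge1$. Also $\lambda_j(B(z,t))\ge c(t/R)^C$ if $t\le1$, $z\in B(0,R)$ is in the support, and $j$ is large. This gives the assertions on measures and supports, and the limit is doubling with constant $\Lambda^3$.

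Let $w_j$ be $\lambda_j$ times its scaling function at bandwidth $h$. By \eqref{eq:w}, a subsequence converges vaguely to some $w$, and $K_hw_j\to K_hw$ locally uniformly with all derivatives. Passing to the limit in $\lambda_j=(K_hw_j)w_j$ shows that $1/K_hw$ is a scaling function of $\lambda$. It is unique by Lemma~\ref{lem:linear}, so no further subsequence is needed. The BDE of $\lambda_j$ is $r_j^{-1}\nu_{hr_j}(x_j+r_j\,\cdot)$, which by (A2) tends to zero on bounded parts of the support. The set $\cT$ is closed, and the same proof applies to sequences in it.
\end{proof}

In particular, $\cT$ is invariant under $\lambda\mapsto\lambda_{0,t}$. The differentiation at the origin in the next proof goes back to Mattila and Preiss~\cite{MP}.

\begin{lemma}\label{lem:rigid}
Let $\lambda\in\cT$ have support $Y$, span $V$ and rank $l$.
\begin{enumerate}
\item[(a)] As $R\to\infty$, $\lambda_{0,R}$ tends to the flat measure on $V$.
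\item[(b)] If a subsequential limit of $\lambda_{0,r}$ as $r\to0$ has rank $l$, then $\lambda$ is flat.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. We first show that $\lambda$ is flat if $D\nu_h(0)$ vanishes on $V$ for every $h$. In that case $\tr\Sigma_h(0)=l$ by \eqref{eq:ident}.

Every point of $Y$ is a critical point of $f_h$. By the \L{}ojasiewicz gradient inequality~\cite{Lo}, a real analytic function is locally constant on its critical set. So for each $h$ there is $n$ such that $f_h=f_h(0)$ on $Y\cap B(0,1/n)$. One $n$ serves for uncountably many $h$. By analyticity in $h$ it serves for all $h$.

Let $\lambda'$ be a subsequential limit of $\lambda_{0,r}$ as $r\to0$, with support $Y'\subset V$. Each of its scaling functions is constant on $Y'$. Hence $K_h\lambda'$ is constant on $Y'$, and
\[
h\,\partial_h\log K_h\lambda'(0)=\tr\Sigma'_h(0)=l .
\]
Thus $K_h\lambda'=h^l$ on $Y'$. This gives $\lambda'(B(y,r))\le er^l$ for $y\in Y'$, so $\cH^l(Y')>0$.

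Suppose that some first derivative of $f_1|_V$ is not identically zero. It vanishes on $Y$, so the lowest-order term of its Taylor series at $0$ is a nonzero polynomial vanishing on $Y'$. This contradicts $\cH^l(Y')>0$. Therefore $\rho_1$ is constant on $V$, and so is $K_1\lambda$. The Fourier transform of a Gaussian has no zeros, so $\lambda$ is flat.

For (a), let $\lambda_\infty$ be a subsequential limit. It is supported in $V$. For $y\in Y$, the field $\nu_h$ of $\lambda_{0,R}$ vanishes at $0$ and at $y/R$. In the limit, $D\nu^\infty_h(0)y=0$. By \eqref{eq:ident} the support of $\lambda_\infty$ spans $V$, and the first part applies to $\lambda_\infty$. For (b), each point $y'$ of the limiting support is a limit of $y_j/r_j$ with $y_j\in Y$ and $r_j\to0$. Hence $D\nu_h(0)y'=0$. Such points span $V$, and the first part applies to $\lambda$.
\end{proof}

Fix a metric for vague convergence. Let $\theta_l$ be the distance to the compact set $\cF_l$ of flat measures of dimension $l$. By compactness there is $\delta_0>0$ such that distinct sets $\cF_l$ are more than $2\delta_0$ apart, and every $\lambda\in\cT$ with $\theta_l(\lambda)\le\delta_0$ has rank at least $l$.

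\begin{proof}[Proof of Proposition~\ref{prop:rank}]
We use downward induction on $l=\rk\lambda$. There is nothing to prove if $\lambda'\in\cF_l$. Otherwise choose $0<\delta<\min(\delta_0,\theta_l(\lambda'))$. By Lemma~\ref{lem:rigid}(a) there is $R$ with $\theta_l(\lambda_{0,t})\le\delta/2$ for $t\ge R$. For large $j$, let $t_j$ be the first scale in $[Rr_j,r_j']$ at which $\theta_l(\mu_{x_j,t_j})=\delta$. Then $t_j/r_j\to\infty$.

A subsequential limit $\lambda''$ of $\mu_{x_j,t_j}$ has $\theta_l(\lambda'')=\delta$, so it is not flat. Also $\theta_l(\lambda''_{0,r})\le\delta$ for $r\le1$, so its limits as $r\to0$ have rank at least $l$. Lemma~\ref{lem:rigid}(b) gives $\rk\lambda''>l$. This is impossible if $l=m$, which starts the induction. If $r_j'/t_j$ has a bounded subsequence, $\lambda'$ is a dilate of $\lambda''$. If not, the induction hypothesis gives $\rk\lambda'\ge\rk\lambda''$. In both cases $\rk\lambda'>l$.
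\end{proof}

For $x\in X'$, say that $(x,r)$ is \emph{$\delta$-flat of dimension $l$} if $r\le\delta$ and $\theta_l(\mu_{x,r})\le\delta$. Proposition~\ref{prop:rank} has two consequences.
\begin{enumerate}
\item[(M1)] For each $\delta$, the set of $r\le1$ for which $(x,r)$ is not $\delta$-flat of any dimension has $dr/r$-measure at most $J(\delta)<\infty$, uniformly in $x\in X'$.
\item[(M2)] For each $x\in X'$ there is $d(x)$ with $\theta_{d(x)}(\mu_{x,r})\to0$ as $r\to0$.
\end{enumerate}
Indeed, if (M1) failed, we could find points $x_j$ and $m+2$ scales at each, tending to zero with diverging ratios, whose limits are not flat. Their ranks would increase strictly. For (M2), any two subsequential limits of $\mu_{x,r}$ can be placed in either order in Proposition~\ref{prop:rank}. So they have the same rank and are flat.

The flat measure on $V$ has $\rho_1=1$ on $V$ and $\nu_1(z)=-P_{V^\perp}z$. By Lemma~\ref{lem:compact}, for each $\eta>0$ there is therefore $\delta$ such that every $\delta$-flat pair $(x,r)$ of dimension $l$ has $B(x,10r)\subset U$ and admits an $l$-dimensional subspace $V$ with the following properties.
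\begin{enumerate}
\item[(F1)] Each point of $X\cap B(x,10r)$ is within $\eta r$ of $x+V$, and each point of $(x+V)\cap B(x,10r)$ is within $\eta r$ of $X$.
\item[(F2)] The map $z\mapsto r^{-1}\nu_r(x+rz)+P_{V^\perp}z$ has $C^1$ norm at most $\eta$ on $B(0,10)$.
\item[(F3)] $|r\,\partial_r\log K_r\mu(x)-l|\le\eta$.
\end{enumerate}
We always take $\eta\le1/(100m)$.

\subsection{Increments of the scaling function}
We approximate $X$ by a ridge of $f_r$, a device familiar from ridge estimation~\cite{GPVW}.

\begin{lemma}\label{lem:ridge}
Suppose that $(x,r)$ and $V$ are as in \textup{(F2)}. There is a map $\Gamma(z)=x+z+g(z)$ on $V\cap B(0,r)$, with $g(z)\in V^\perp$, $|g|\le r$, $|Dg|\le\frac12$ and $|D^ng|\le C_nr^{1-n}$, such that
\[
|y-\Gamma(P_V(y-x))|\le2\Lambda r^2\qquad\text{for all }y\in X\cap B(x,r).
\]
\end{lemma}

\begin{proof}
By (F2), $z'\mapsto z'+P_{V^\perp}\nu_r(x+z+z')$ is an $\eta$-contraction of the closed ball of radius $r$ in $V^\perp$. Let $g(z)$ be its fixed point. The derivative bounds follow from the implicit function theorem, (F2) and Lemma~\ref{lem:bounds}(iii). If $x+z+z'\in X$, the contraction moves $z'$ by at most $\Lambda r^2$, which gives the last bound.
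\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Put $\epsilon'=\epsilon/(2m+3)$ and fix $N\ge1/\epsilon'$. Choose $\delta$ so that (F1) and (F2) hold with $\eta\le c_N$. Divide $[h^{1+\epsilon},h]$ into $2m+3$ intervals of equal logarithmic length. For small $h$, each contains a $\delta$-flat scale at $x$ in its interior, by (M1). Among the $m+2$ alternate intervals, two give the same dimension. We obtain $\delta$-flat scales $t<r$ of equal dimension with $t/r\le h^{\epsilon'}$. Let $V'$ and $V$ be their subspaces, and let $\Gamma$ be the map of Lemma~\ref{lem:ridge} at $(x,r)$.

Each $y\in X\cap B(x,r)$ satisfies $|P_{V^\perp}(y-x)|\le\frac12|P_V(y-x)|+Ch^2$, and $h^2=o(t)$. With (F1) at scale $t$, this gives $|P_Vv|\ge\frac23|v|$ for $v\in V'$. Hence $P_V$ maps $V'$ onto $V$, and the set $F=P_V(X\cap B(x,r)-x)$ is within $\eta t$ of every point of $V\cap B(0,2t)$.

Let $u=(\nabla f_h)\circ\Gamma$. By (A2) and Lemmas~\ref{lem:ridge} and~\ref{lem:bounds}(iii),
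\[
|u|\le2\Lambda+Ch^{-2}r^2\le C\ \text{ on }F,\qquad |D^Nu|\le Ch^{-1}r^{-N}.
\]
Lemma~\ref{lem:sampling} gives $|u|\le C+Ch^{-1}(t/r)^N\le C$ on $V\cap B(0,t)$. For $y$ as in the statement and $z=P_V(y-x)$, we get $|f_h(\Gamma(z))-f_h(\Gamma(0))|\le C|y-x|$. By Taylor's formula at $y$ and at $x$, replacing $\Gamma(z)$ and $\Gamma(0)$ by these points costs at most $C(r^2+h^{-2}r^4)\le Ch^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graph}}\label{ssec:graph}
Let $x_0=0$ and $d=d(0)$. If $d=0$, then (F1) at all small scales shows that $0$ is isolated in $X$, and we are done. Assume $d\ge1$.

\medskip\noindent\textbf{Step 1: the scale at which flatness stops.}
Fix $\delta\le\delta_0$ for which (F1)--(F3) hold. Choose a small $r_0\le\delta$ with $\theta_d(\mu_{0,r})\le\delta/2$ for $r\le r_0$. For $x\in X'$ and $h\ge0$ put
\[
s(x)=\sup\{r\le r_0:\theta_d(\mu_{x,r})>\delta\},\qquad A_h=\{x\in X':s(x)\le h\},
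\]
where $\sup\emptyset=0$. The sets $A_h$ are compact and decrease to $A_0$, which contains $0$. If $|x_j|/r_j\to0$ and $r_j\le r_0$, then $\mu_{x_j,r_j}$ and $\mu_{0,r_j}$ have the same subsequential limits. Hence $s(x)\le C|x|$.

We claim that for $x,x'\in X$ near $0$ there are $d$-dimensional subspaces $V_x,V_{x'}$ with
\begin{gather}
\dist(y-x,V_x)\le C(s(x)+|y-x|)^{4/3}\qquad(y\in X),\label{eq:plane}\\
\|P_{V_x}-P_{V_{x'}}\|\le C(s(x)+s(x')+|x-x'|)^{1/3}.\label{eq:tilt}
\end{gather}
For $t>0$ with $s(x)\le t\le r_0^{3/2}$, apply Lemma~\ref{lem:ridge} at $r=t^{2/3}$. Let $V_{x,t}$ be the range of $D\Gamma(0)$. Then $X\cap B(x,2t)$ lies within $C(r^2+t^2/r)\le Ct^{4/3}$ of $x+V_{x,t}$. By (F1), $X\cap B(x,t)$ contains $d$ points whose differences from $x$ are within $\eta t$ of orthogonal vectors of length $t/2$. So two $d$-planes that both lie within $Ct^{4/3}$ of all points of $X\cap B(x,t)$ make an angle at most $Ct^{1/3}$. Take $V_x=V_{x,s(x)}$, or $\lim_{t\to0}V_{x,t}$ if $s(x)=0$. Summing the angles over dyadic $t$ proves \eqref{eq:plane}, which is trivial for $|y-x|\ge r_0^{3/2}$. The same comparison of planes then gives \eqref{eq:tilt}.

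Write $V=V_0$ and $P=P_V$. Choose $r_1$ so small that $X_1=X\cap\overline B(0,r_1)\subset X'$ and, for $x,y\in X_1$,
\begin{equation}\label{eq:cone}
\|P_{V_x}-P\|\le\tfrac1{10},\qquad |P_{V^\perp}(y-x)|\le\tfrac14(s(x)+|y-x|).
\end{equation}
In particular $|y-x|\le2|P(y-x)|+s(x)$.

\medskip\noindent\textbf{Step 2: the density is controlled by the holes.}
Balls about projected points are taken in $V$, and $|E|$ is the Lebesgue measure of $E\subset V$. Put
\[
F=P(X_1),\qquad \omega(z)=\dist(z,F),\qquad \kappa(x,t)=t^{-1}\sup_{B(Px,2t)}\omega .
\]
Let $x\in X\cap B(0,r_1/2)$, and let $r>0$ satisfy $s(x)\le r\le r_1/20$. We claim that
\begin{equation}\label{eq:defect}
|r\,\partial_r\log K_r\mu(x)-d|\le Cr^{1/6}+C\sum_Re^{-R}\kappa(x,Rr)^{d+1},
\end{equation}
where $R$ runs over $1,2,4,\dots$ with $Rr\le r_1/20$.

Fix such an $R$, and put $t=Rr$, $\kappa=\kappa(x,t)$ and $N=2d+2$. We first show that
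\begin{equation}\label{eq:osc}
|f_r(y)-f_r(x)|\le CR^C(r^{1/3}+\kappa^N)\qquad(y\in X\cap B(x,t)).
\end{equation}
The left side is at most $CR$ by Lemma~\ref{lem:bounds}(i), so we may assume $R\kappa\le c_N$ and $t^{4/3}\le r$. Let $\ell:V\to x+V_x$ be the affine inverse of $P$. By \eqref{eq:cone} and \eqref{eq:plane}, each $y\in X_1$ with $Py\in B(Px,3t)$ satisfies $|y-\ell(Py)|\le Ct^{4/3}$. In particular $\ell(B(Px,2t))$ lies within $Cr$ of $X_1$. So $u=r(\nabla f_r)\circ\ell$ satisfies $|D^Nu|\le Cr^{-N}$ on $B(Px,2t)$, and $|u|\le Cr+Ct^{4/3}/r$ at the points of $F$ in that ball. Lemma~\ref{lem:sampling} gives
\begin{equation}\label{eq:u}
|u|\le CR^C(r^{1/3}+\kappa^N)\quad\text{on }B(Px,t).
\end{equation}
Integrating from $x$ to $\ell(Py)$ and then to $y$ proves \eqref{eq:osc}.

Next we estimate $\tr\Sigma_r(x)$. The directions normal to $V_x$ contribute $O(r^{2/3})$, by \eqref{eq:plane} and Lemma~\ref{lem:bounds}(ii). For a unit vector $v\in V_x$, \eqref{eq:ident} gives $v^T\Sigma_rv=1+\frac12r^2\partial_v^2f_r+O(r^2)$. Interpolating between \eqref{eq:u} for $R=1$ and the bound on $D^3f_r$ gives
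\[
r^2|\partial_v^2f_r(x)|\le C(r^{1/3}+\kappa(x,r)^N)^{1/2}.
\]
This also holds trivially if $\kappa(x,r)>c_N$. Thus $|\tr\Sigma_r(x)-d|$ obeys the bound in \eqref{eq:defect}.

Finally, $r\,\partial_r\log K_r\mu(x)$ is the mean of $2|y-x|^2/r^2$ under the normalization of the measure $e^{f_r(y)-f_r(x)}W_r(x,y)\,d\mu(y)$. Without the exponential factor this mean is $\tr\Sigma_r(x)$. By Lemma~\ref{lem:bounds}, both measures have mass $\asymp1$ and Gaussian tails. Apply $|e^b-1|\le|b|(1+e^b)$ and \eqref{eq:osc} on dyadic annuli. The region $|y-x|\ge r_1/40$ contributes $O(r)$, and \eqref{eq:defect} follows.

We integrate \eqref{eq:defect} with the help of the Marcinkiewicz integral
\[
\cJ(z)=\int_{V\cap B(0,r_1)}\frac{\omega(z')}{(\omega(z')+|z-z'|)^{d+1}}\,dz' .
\]
Since $\omega$ is $1$-Lipschitz and $\omega(Px)=0$, we have $\kappa(x,t)^{d+1}\le Ct^{-d-1}\int_{B(Px,3t)}\omega$. If $|z-Px|\le4h$, then $\omega(z')+|z-z'|\le2|z'-Px|+4h$. Hence $\int_h^{r_1/20}\kappa(x,t)^{d+1}\,dt/t\le C\cJ(z)$, and for small $h$
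\begin{equation}\label{eq:lower}
\mu(B(x,h))\ge ch^de^{-C\cJ(z)}\qquad\text{if }x\in A_h\cap B(0,r_1/2),\ |z-Px|\le4h .
\end{equation}
The function $\cJ$ has exponential tails~\cite{Z}. Indeed, let $M$ be the Hardy--Littlewood maximal operator, $p\ge2$ and $g\ge0$. Then $\int\cJ g\le C\int_{B(0,r_1)}Mg\le Cp\|g\|_{p/(p-1)}$. So $\|\cJ\|_p\le Cp$, and Chebyshev's inequality gives
\begin{equation}\label{eq:tails}
|\{\cJ>b\}|\le Ce^{-cb}\qquad(b\ge C).
\end{equation}

\medskip\noindent\textbf{Step 3: a cutoff for the $d$-dimensional part.}
There are $\delta'\le\delta$ and $r_2\le r_1/2$ such that, for $x\in X_2=X\cap B(0,r_2)$ and $r\le s(x)$, the pair $(x,r)$ is never $\delta'$-flat of dimension $\ge d$. Otherwise we find $x_j\to0$ and $t_j\le s(x_j)$ such that $\mu_{x_j,t_j}$ has a flat limit of dimension $\ge d$. A limit $\lambda'$ at the scales $s(x_j)$ has $\theta_d(\lambda')=\delta$, so it is not flat. Hence $s(x_j)/t_j\to\infty$, and $\rk\lambda'>d$ by Proposition~\ref{prop:rank}. But limits at the much larger scales $|x_j|^{1/2}$ have rank $d$, which contradicts that proposition.

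Let $0<\epsilon\le1/5$, to be fixed in Step 4, and let $\beta=(1+\epsilon)^3<2$. For small $H$ put $H'=H^{1+\epsilon}$, $h=H^\beta$ and
\[
\phi_H=\chi\left(\frac{2f_H-2f_{H'}}{\log(H/H')}\right),
\]
where $\chi$ is Lipschitz and increasing, equals $0$ below $d-\frac12$, and equals $1$ above $d-\frac14$. By Lemma~\ref{lem:bounds}(i), the argument of $\chi$ is, up to $o(1)$, the $dr/r$-average of $r\,\partial_r\log K_r\mu(x)$ over $[H',H]$. If $s(x)\le h$, this average is at least $d-\eta$, by (F3). If $s(x)>H$, it is at most $d-1+\eta+o(1)$, by the previous paragraph, (F3) and (M1). Therefore
\begin{equation}\label{eq:sandwich}
\mathbf 1_{A_h}\le\phi_H\le\mathbf 1_{A_H}\quad\text{on }X_2 .
\end{equation}
Let $x\in X_2$. Proposition~\ref{prop:lip} and $H^2\le h$ give $|\phi_H(y)-\phi_H(x)|\le C(|y-x|+h)$ for $y\in X$ with $|y-x|\le h^{1/(1+\epsilon)}$. With Lemma~\ref{lem:bounds}(ii) and \eqref{eq:sandwich}, we obtain
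\begin{gather}
\int|\phi_H(y)-\phi_H(x)|\,|y-x|\,W_h(x,y)\,d\mu(y)\le Ch^2,\label{eq:cost}\\
X_2\cap B(x,h)\subset A_H\qquad\text{if }x\in A_h .\label{eq:thick}
\end{gather}

\medskip\noindent\textbf{Step 4: the $d$-dimensional part keeps positive mass.}
We show that
\begin{equation}\label{eq:mass}
\mu(A_0\cap B(\bar x,R))\ge cR^C\qquad\text{for }\bar x\in A_0\cap B(0,r_2/2),\ R\le r_2/2 .
\end{equation}
Let $R'<R''\le R$ with $h\le R''-R'$. Put $A=A_h\cap B(\bar x,R')$ and $a=\mu(A_H\cap B(\bar x,R''))$. Let $E$ be the open $2h$-neighborhood of $P(A)$ in $V$.

Choose a maximal $2h$-separated set $\{x_i\}$ in $A$. The balls $B(Px_i,4h)$ cover $E$. The sets $X\cap B(x_i,h)$ are disjoint, and by \eqref{eq:thick} their total mass is at most $a$. Treat separately the balls $B(Px_i,4h)$ that lie in $\{\cJ>b\}$ and those that do not. By \eqref{eq:lower} and \eqref{eq:tails}, $|E|\le Ce^{-cb}+Ce^{Cb}a$. Optimizing in $b$ gives
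\begin{equation}\label{eq:E}
|E|^{1/d}\le Ca^\gamma ,
\end{equation}
where $\gamma>0$ depends only on the constants of Step 2. We now fix $\epsilon$ so that $\beta<1+\gamma$.

By the theorems of Brenier~\cite{Br} and McCann~\cite{Mc}, there is a convex function $u$ whose gradient pushes Lebesgue measure on $E$ to Lebesgue measure on the centered ball of the same volume, and its Alexandrov Hessian satisfies $\det D^2u=1$ almost everywhere in $E$. We may take $u$ finite on $V$, with $|\nabla u|\le C|E|^{1/d}$ everywhere. The arithmetic-geometric mean inequality and convexity give $\Delta u\ge d$ in $E$ as distributions. After mollification, $u$ is smooth and convex, obeys the same gradient bound, and has $\Delta u\ge d$ on $B(Px,h)$ for all $x\in A$.

Put $Q(x,y)=(\nabla u(Py)-\nabla u(Px))\cdot(y-x)\ge0$. We claim that
\begin{equation}\label{eq:Q}
\int Q(x,y)W_h(x,y)\,d\mu(y)\ge ch^2\qquad(x\in A).
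\end{equation}
Let $\tilde u(z)=u(Px+z)-u(Px)-\nabla u(Px)\cdot z$. Convexity gives $Q(x,y)\ge\tilde u(P(y-x))$. The function $\tilde u-|z|^2/2$ is subharmonic on $B(0,h)$ and vanishes at $0$. So the maximum of $\tilde u$ on $\overline B(0,h)$ is at least $h^2/2$. It is attained at a point $hv$ with $|v|=1$, where $\nabla\tilde u$ is a nonnegative multiple of $v$. Hence $\tilde u\ge h^2/2$ on the half-space $z\cdot v\ge h$.

Let $V'$ be the subspace of (F1) at $(x,h)$. By \eqref{eq:cone}, $|P_{V^\perp}v'|\le|v'|/3$ on $V'$. So (F1) provides $y'\in X\cap B(x,10h)$ with $P(y'-x)\cdot v\ge2h$. By doubling and Lemma~\ref{lem:bounds}(i), $B(y',h)$ has mass at least $c$ under $W_h(x,\cdot)\mu$. This proves \eqref{eq:Q}.

Let $0\le\zeta\le1$ equal $1$ on $B(\bar x,R')$, vanish outside $B(\bar x,R'')$, and have Lipschitz constant $1/(R''-R')$. Put $\psi=\zeta\phi_H$ and apply \eqref{eq:flux} to $\Phi=\psi\,(\nabla u)\circ P$. This gives
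\[
\iint\psi(x)\,Q\,W_h\,d\mu\,d\mu\le\|\nabla u\|_\infty\left(2\int\psi|\nu_h|\,d\mu+\iint|\psi(y)-\psi(x)|\,|y-x|\,W_h\,d\mu\,d\mu\right).
\]
By \eqref{eq:sandwich}, $\psi=1$ on $A$ and $\mu\{\psi>0\}\le a$. By symmetry, the last integral is at most twice its part with $\psi(x)>0$. Now (A2), \eqref{eq:cost}, \eqref{eq:E} and \eqref{eq:Q} yield
\begin{equation}\label{eq:iter}
\mu(A_h\cap B(\bar x,R'))\le\frac{C}{R''-R'}\,\mu(A_H\cap B(\bar x,R''))^{1+\gamma}.
\end{equation}

Take $H_0$ small, depending on $R$, and set
\[
H_{n+1}=H_n^\beta,\qquad R_n=\tfrac12(1+2^{-n})R,\qquad a_n=\mu(A_{H_n}\cap B(\bar x,R_n)).
\]
By \eqref{eq:iter}, $a_{n+1}\le C2^nR^{-1}a_n^{1+\gamma}$. For a suitable $C_1\ge1$, the numbers $b_n=(C_12^n/R)^{1/\gamma}a_n$ satisfy $b_{n+1}\le b_n^{1+\gamma}$. If $b_0<1$, then $a_n\le b_0^{(1+\gamma)^n}$. However, \eqref{eq:thick} and doubling give
\[
a_n\ge\mu(B(\bar x,H_{n+1}))\ge cH_0^{C\beta^{n+1}} .
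\]
These bounds are incompatible for large $n$, because $\beta<1+\gamma$. Hence $a_0\ge(R/C_1)^{1/\gamma}$. Letting $H_0\to0$ proves \eqref{eq:mass}.

\medskip\noindent\textbf{Step 5: there are no holes.}
For $x\in A_0\cap X_1$, (M2) and \eqref{eq:plane} show that $\mu_{x,r}$ tends to the flat measure on $V_x$. Hence $\Sigma_h(x)\to P_{V_x}$. Let $B\subset B(0,r_2)$ be a ball and $\Phi\in C_c^\infty(B;\R^m)$. Apply \eqref{eq:flux} to $\phi_H\Phi$, writing its increment as
\[
\phi_H(x)(\Phi(y)-\Phi(x))+(\phi_H(y)-\phi_H(x))\Phi(y).
\]
Pairs with one point in the support of $\Phi$ and the other outside $B$ contribute $o(h^2)$. Up to such an error, the first term gives $\frac12h^2\int\phi_H\tr(\Sigma_hD\Phi)\,d\mu$. The second term and the right side of \eqref{eq:flux} are at most $Ch^2\|\Phi\|_\infty\mu(A_H\cap B)$, by \eqref{eq:sandwich}, \eqref{eq:cost} and (A2). Letting $H\to0$, we obtain by dominated convergence
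\begin{equation}\label{eq:var}
\Big|\int_{A_0}\tr(P_{V_x}D\Phi)\,d\mu(x)\Big|\le C\|\Phi\|_\infty\,\mu(A_0\cap B).
\end{equation}

Suppose that some $z\in V$ with $|z|<r_2/10$ is not in the compact set $P(A_0\cap X_1)$. Let $x\in A_0\cap X_1$ minimize $|Px-z|$. Then $|x|\le2|Px|\le4|z|<r_2/2$. By \eqref{eq:mass} there are $t_j\to0$ with $\mu(A_0\cap B(x,2t_j))\le C\mu(A_0\cap B(x,t_j))$. Along a subsequence, the measures
\[
S\mapsto\mu(A_0\cap(x+t_jS))/\mu(A_0\cap B(x,t_j))
\]
converge on $B(0,2)$ to a nonzero measure $\sigma$. It is carried by $V_x$, by \eqref{eq:plane}. By \eqref{eq:tilt} and \eqref{eq:var}, its distributional gradient in $V_x\cap B(0,2)$ vanishes. So $\sigma$ is a positive multiple of Lebesgue measure on that disc. But the choice of $x$ makes $\sigma$ vanish on the half-disc $\{v:Pv\cdot(z-Px)>0\}$, a contradiction.

Thus $P(A_0\cap X_1)$ contains a ball about $0$ in $V$. By \eqref{eq:cone}, a point of $X_1$ with the same projection as a point of $A_0\cap X_1$ equals that point. So near $0$ the set $X$ coincides with $A_0$ and is a graph over $V$. By \eqref{eq:plane} and \eqref{eq:tilt}, the graph is $C^{1,1/3}$ with tangent spaces $V_x$. Finally, $\kappa(x,t)=0$ for small $|x|$ and $t$. So the right side of \eqref{eq:defect} is integrable against $dr/r$, and $\log(r^{-d}K_r\mu(x))$ converges as $r\to0$. \qed

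\subsection{The main theorem and its corollaries}
We need one more consequence of Lemma~\ref{lem:linear}.

\begin{lemma}\label{lem:compare}
Assume \textup{(A1)}. Let $Y\subset X\cap U$ be compact, and suppose that $\mu'=\mu|_Y$ satisfies $\mu'(B(y,r))\asymp\mu(B(y,r))$ for $y\in Y$ and $r>0$. Let $\tilde\rho\asymp\rho_h$ be continuous on $Y$. Put $\mathcal E=\tilde\rho K_h(\tilde\rho\mu')-1$ and $T(y)=\int_{X\setminus Y}W_h(y,\cdot)\,d\mu$. Then for $z\in Y$,
\[
|\tilde\rho(z)/\rho_h(z)-1|\le C\sup_{y\in Y}e^{-c|y-z|/h}(|\mathcal E(y)|+T(y)).
\]
\end{lemma}

\begin{proof}
Let $W$ be the operator with kernel $W_h$ on $(Y,\mu')$, and let $u=\tilde\rho/\rho_h-1$. Then $W1=1-T$ and $W(1+u)=(1+\mathcal E)/(1+u)$. Hence $u/(1+u)+Wu=\mathcal E/(1+u)+T$, and Lemma~\ref{lem:linear} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(I)$\Rightarrow$(II). The coordinate functions give (A2). Since $|y-x|^2=|y|^2-|x|^2-2x\cdot(y-x)$, the function $|x|^2$ then gives $\tr\Sigma_h\le C$ on $X\cap U$. By Chebyshev's inequality there is $R$ such that $W_h(x,\cdot)\mu$ gives mass at least $\frac12$ to $B(x,Rh)$. Convexity of $f_h+|\cdot|^2/h^2$ and (A2) give
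\[
|f_h(y)-f_h(x)|\le2\Lambda|y-x|+|y-x|^2/h^2\qquad(x,y\in X\cap U).
\]
For $x\in X$ near $x_0$ and small $h$, it follows that $\rho_h\asymp\rho_h(x)$ on $X\cap B(x,2Rh)$. Hence
\[
c\,\rho_h(x)^2\mu(B(x,2Rh))\le1\le C\rho_h(x)^2\mu(B(x,Rh)).
\]
This is (A1) for small radii. For the other radii, use $\inf_{x\in X}\mu(B(x,r))>0$.

(II)$\Rightarrow$(I). Taylor's formula and Lemma~\ref{lem:bounds}(ii) give
\begin{equation}\label{eq:taylor}
\cL_hg=4h^{-2}\nu_h\cdot\nabla g+\tr(\Sigma_hD^2g)+O(h)\quad\text{on }X\cap U,
\end{equation}
and each term is bounded.

(II)$\Rightarrow$(III). We work in the neighborhood given by Proposition~\ref{prop:graph}, and may assume $d\ge1$. Put $q(x)=\lim_{r\to0}(\pi r^2)^{-d/2}K_r\mu(x)$. At every point, $\mu(B(x,r))/\cH^d(X\cap B(x,r))\to q(x)\in(0,\infty)$. Hence $\mu=q\,\cH^d|_X$. By Lemma~\ref{lem:compact}, $\rho_r(x)^2K_r\mu(x)\to1$, so
\[
2f_r-\tfrac d2\log(\pi r^2)\to\log q .
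\]
By (A2), $2f_r$ is $4\Lambda$-Lipschitz along curves in $X$, and so is $\log q$.

For a smooth field $\Phi$ supported in this neighborhood, \eqref{eq:flux} and $\Sigma_h\to P_{T_xX}$ give
\begin{equation}\label{eq:firstvar}
\int\dv_X\Phi\,d\mu=-\lim_{h\to0}4h^{-2}\int\Phi\cdot\nu_h\,d\mu .
\end{equation}
So $|\int\dv_X\Phi\,d\mu|\le4\Lambda\int|\Phi|\,d\mu$. Mollification in the graph coordinates extends this inequality to compactly supported Lipschitz fields. Applying it to $\Phi/q$ gives $|\int_X\dv_X\Phi\,d\cH^d|\le8\Lambda\int_X|\Phi|\,d\cH^d$. Thus the weak mean curvature is bounded.

(III)$\Rightarrow$(II). Condition (A1) clearly holds near $x_0$, and (A2) needs proof only for small $h$. If $d=0$, it follows from Lemma~\ref{lem:bounds}(ii). Let $d\ge1$. By Allard's theorem $X$ is $C^{1,1/2}$ near $x_0$. Over the tangent space at a nearby point $x$ it is therefore a graph $y=x+z+g(z)$, with $|g(z)|\le C|z|^{3/2}$ and $|Dg(z)|\le C|z|^{1/2}$. Let $p_t$ be the heat kernel on $\R^d$ and $\tilde\rho=((\pi h^2)^{d/2}q)^{-1/2}$. Then
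\begin{equation}\label{eq:kernel}
\tilde\rho(x)k_h(x,y)\tilde\rho(y)\,d\mu(y)=p_{h^2/4}(z)\big(1+O(|z|+|z|^3/h^2)\big)\,dz .
\end{equation}
Apply Lemma~\ref{lem:compare} with $Y=X\cap\overline B(x_0,4r)$ and $r$ small. The function $|\mathcal E|+T$ is bounded on $Y$ and is $O(h)$ in $B(x_0,3r)$. Hence
\begin{equation}\label{eq:rho}
\rho_h=\tilde\rho\,(1+O(h))\quad\text{on }X\cap B(x_0,2r).
\end{equation}
For $x\in X\cap B(x_0,r)$ it follows that $\nu_h(x)=\int g\,\zeta\,p_{h^2/4}\,dz+O(h^2)$, where $\zeta$ is a fixed smooth cutoff equal to $1$ near $z=0$.

Test the weak mean curvature identity with $\Phi=\psi(z)v$, $v\perp T_xX$. The induced metric is $I+O(|z|)$ in these coordinates, so
\[
\Big|\int Dg\,\nabla\psi\,dz\Big|\le C\int|\psi|\,dz+C\int|z|^{3/2}|\nabla\psi|\,dz .
\]
With $\psi=\zeta p_t$ this shows that $\frac{d}{dt}\int g\zeta p_t\,dz=-\int Dg\,\nabla\psi\,dz+O(1)$ is bounded. As $g(0)=0$, we get $\int g\zeta p_t\,dz=O(t)$, which is (A2).
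\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:boundary} and~\ref{cor:density}]
For $h$ bounded below, $h^{-2}\nu_h$ and $\Sigma_h$ are bounded on $X$. So $x\notin\mathcal B$ means exactly that (A2) holds near $x$. Local boundedness of $h^{-2}|\nu_h|+\tr\Sigma_h$ is condition (I) for the coordinates and $|x|^2$. This proves Corollary~\ref{cor:boundary}.

The uniform limits in Corollary~\ref{cor:density} follow from \eqref{eq:kernel}, \eqref{eq:rho} and Lemma~\ref{lem:bounds}(ii). By \eqref{eq:firstvar} and integration by parts, the bounded fields $4h^{-2}\nu_h$ converge weak-$*$ to $\mathbf H+\nabla_X\log q$. Insert this in \eqref{eq:taylor}, and use $\Delta_Xg=\tr(P_{T_xX}D^2g)+\mathbf H\cdot\nabla g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}
Multiplying $\mu$ by a constant does not change $\nu_h$, so we use \eqref{eq:example} itself. Write $\sigma(t)=|G'(t)|=at^{-1-a}$. The mass of each atom is comparable to the gaps between it and its neighbors. Hence $\mu(B(x,r))\asymp\min(r,1)+\mu(\{x\})$ for $x\in X$, and $\mu$ is doubling.

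Let $h$ be small, $p=K_h\mu$, $\eta=h^{1-6a}$ and $x\in X\cap[-\frac12,\frac12]$. We claim that
\begin{equation}\label{eq:p}
h|p'(x)|\le C\eta\,p(x),\qquad |p(y)-p(x)|\le C\eta\,p(x)\quad\text{for }y\in X\cap B(x,3h^{1-a}).
\end{equation}
Mass farther than $h^{1-a}$ from the point of evaluation has a relative effect smaller than any power of $h$. There are three cases.

Suppose that $x\le h^a$. Let $\psi$ be $k_h(y,\cdot)$ or $h\,\partial_yk_h(y,\cdot)$, and let $g(t)=\psi(G(t))\sigma(t)$. For $1\le t\le1/(2h)$, $g$ and its derivatives are smaller than any power of $h$. For $t\ge1/(2h)$ we have $\sigma(t)/h+1/t\le Ch^a$, so $|g^{(N)}|\le C_Nh^{aN}\sigma$. The Euler--Maclaurin formula with $N\ge2/a$ gives $\sum_ng(n)=\int_1^\infty g+O(h^2)$. Hence $\int\psi\,d\mu=\int_\R\psi+O(h^2)$, which implies \eqref{eq:p}.

Suppose that $x=G(n)$ and $\sigma(n)\ge h^{1-2a}$. Then $x$ is the only point of $X$ in $B(x,4h^{1-a})$, and \eqref{eq:p} is immediate.

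In the remaining case $x=G(n)$ with $ch^{-1+3a}\le n<1/h$, so $\sigma(n)\ge ah^{1+a}$. The points of $X$ in $B(x,4h^{1-a})$ are atoms $G(n+j)$ with $|j|\sigma(n)\le Ch^{1-a}$, and so with $|j|\le Ch^{-2a}$. Their positions are
\[
x-j\sigma(n)+O(j^2\sigma(n)/n)=x-j\sigma(n)+O(h\eta),
\]
and their masses are $\sigma(n)(1+O(\eta))$. For an exact lattice with equal masses, the kernel sum has the same value and zero derivative at all lattice points. Comparison with this lattice gives \eqref{eq:p}.

Apply Lemma~\ref{lem:compare} with $Y=X$ and $\tilde\rho=p^{-1/2}$. The error $\mathcal E$ is bounded on $X$, and by \eqref{eq:p} it is $O(\eta)$ on $X\cap B(x,2h^{1-a})$. So $\rho_h=p(x)^{-1/2}(1+O(\eta))$ on $X\cap B(x,h^{1-a})$, and
\[
\nu_h(x)=\tfrac12h^2p'(x)/p(x)+O(h\eta)=O(h^{2-6a}).
\]
This completes the proof. \qed

\end{document}
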